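# Debiased Profiled Transfer Learning: The Minimax Rate at Every Weight Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high dimensional regression in which the target parameter is an unknown linear combination of $K$ sparse source parameters plus a small residual. Lin, Zhao, Wang and Wang (2024) proposed Profiled Transfer Learning (PTL) for this model. Their error bound charges every source its full estimation error. We construct an estimator whose bound is never larger in order and can be smaller by a factor of $\sqrt{K\log p}$. In their asymptotic regime, and under a polynomial sparsity condition, the new bound is minimax optimal around every weight vector and for arbitrary relative sizes of the $K+1$ samples. The estimator knows neither the weights nor the covariance matrices, and it needs no identification or rank condition. The result also corrects the dependence on $K$ in the lower bound stated for PTL.

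**Keywords:** Approximate-linear assumption; Debiasing; Local minimax rate; Transfer learning.

## 1. INTRODUCTION

A regression with many covariates and few observations can rarely be fitted well from its own data. Transfer learning supplements such a target sample with related source samples, and the gain depends on how the parameters are related. Li, Cai and Li (2022) and Tian and Feng (2023) require some source parameters to be close to the target. Du et al. (2021) and Tripuraneni, Jin and Jordan (2021) require a shared low dimensional subspace. Xiong, Guo and Cai (2023) consider targets near the convex hull of the sources.

Lin et al. (2024) introduced the more flexible *approximate-linear* assumption
$$\beta=\sum_{k=1}^Kw_k\beta^{(k)}+\delta .$$
Each $\beta^{(k)}\in\mathbb R^p$ is $s$-sparse, while $\|\delta\|_0\le s_\delta$ and $\|\delta\|_1\le h$. Let $n$ and $n_k$ be the target and source sample sizes, and put
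$$L=\log p,\qquad \lambda=\sqrt{L/n},\qquad \Lambda=\sum_{k=1}^K sL/n_k .$$
For bounded $\|w\|$ and $\Lambda=o(1)$, their Theorem 1 bounds the squared error of PTL by a multiple of
$$\Lambda+\frac{K+\log(p\wedge n)}n+s_\delta r_n^2\wedge hr_n\wedge h^2,\qquad r_n=\sqrt\Lambda+\sqrt{K/n}+\lambda. \tag{1.1}$$
To our knowledge, this is the best published bound for the model. However, its first term ignores the weights, and the source errors enter the last term a second time through $r_n$. Optimality is claimed under $\Lambda\lesssim\lambda^2$ and $K\lesssim L$.

We determine the optimal rate. Define the *effective weights* $\bar w_k=(|w_k|/\sqrt{n_k})\wedge n^{-1/2}$, and sort them as $\bar w_{(1)}\ge\dots\ge\bar w_{(K)}$. When $\Lambda=o(1)$, the minimax rate around $w$ is
$$sL\sum_{k}\bar w_k^2+s\lambda\sum_k\bar w_{(k)}\sqrt{\log(1+nk\bar w_{(k)}^2)}+\frac Kn+s_\delta\lambda^2\wedge h\lambda\wedge h^2. \tag{1.2}$$
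One estimator attains (1.2) at all bounded $w$. The second term measures coefficients that are too weak to detect in any one source but accumulate in the target. It couples the weight profile, the source sample sizes and the target sample size. Our bounds also cover large $\Lambda$, where one further term appears.

Several ingredients come from earlier work. Scalar linear functionals of a sparse Gaussian mean were studied by Collier, Comminges and Tsybakov (2017), Collier et al. (2018) and, for general loadings, Xie and Huang (2025). Collier and Dalalyan (2017) treated sums of vectors most of which vanish. From this literature we take thresholding followed by a comparison of nested intervals (Lepski, 1991; Goldenshluger and Nemirovski, 1997). Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014), and Lee et al. (2017) averaged debiased estimators. We choose the debiasing matrices jointly over the sources, so their inverse covariance matrices need not be sparse. To pass from known to unknown weights, we adapt the self-correction argument of Blum, Luby and Rubinfeld (1993). The lower bound uses mixture calculations in the manner of Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017).

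Section 2 constructs the estimator. Section 3 gives the upper and lower bounds, and Section 4 concludes. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The $k$th column of a matrix $z$ is $z_k$, and $e_j$ is a canonical basis vector. For $a\in\mathbb R^K$, the sorted absolute entries are $a_{(1)}\ge\dots\ge a_{(K)}$, and $a_F$ equals $a$ on $F$ and zero elsewhere. The Gaussian width of a set is $\mathrm{gw}(\mathcal T)=E\sup_{t\in\mathcal T}\langle g,t\rangle$, with $g$ standard normal. Unnumbered constants $c,C>0$ may change between lines. Constants never depend on dimensions, sample sizes or weights.

## 2. DEBIASED PROFILED TRANSFER LEARNING

### 2.1. Target and Source Models

We observe $K+1$ independent samples, each i.i.d., from
$$Y_i=X_i^\top\beta+\varepsilon_i\ \ (i\le n),\qquad Y_i^{(k)}=X_i^{(k)\top}\beta^{(k)}+\varepsilon_i^{(k)}\ \ (i\le n_k).$$
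Covariates and errors are centered and independent of each other. The covariance matrices $\Sigma,\Sigma_1,\dots,\Sigma_K$ of the covariates are unknown and may differ. With $B=(\beta^{(1)},\dots,\beta^{(K)})$, we have $\beta=Bw+\delta$.

Let $H$ have columns $H_k=\sqrt{n_k}\beta^{(k)}$, so that $Bw=Ha$ for $a_k=w_k/\sqrt{n_k}$. For $a\in\mathbb R^K$, define
$$\psi(a)=s\sum_{k=1}^K\Big\{La_{(k)}^2+\lambda a_{(k)}\sqrt{\log(1+nka_{(k)}^2)}\Big\},\qquad \Gamma(a)=sL\sum_{k=1}^K\frac{|a_k|}{\sqrt{n_k}},$$
and $\Phi(a)=\psi(a)+\Gamma(a)^2$.

### 2.2. The Estimation Procedure

The constants $c_1,C_1,\dots,C_4$ below are fixed in the Appendix. Put $q=5K+2L$.

**Profiling.** For a subspace $\mathcal V\subset\mathbb R^p$, let $\hat\beta(\mathcal V)=\hat v+\hat\delta$, where $(\hat v,\hat\delta)$ minimizes
$$\frac1n\sum_{i=1}^n\{Y_i-X_i^\top(v+\delta)\}^2+C_1\lambda^2\|\delta\|_0\quad\text{over } v\in\mathcal V,\ \lambda^2\|\delta\|_0\le c_1. \tag{2.1}$$
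This is a BIC-type criterion (Bunea, Tsybakov and Wegkamp, 2007). It can repair any coordinate at cost $\lambda^2$. We therefore seek a subspace close to $Bw$ in the loss
$$\ell(x)=\sum_{j=1}^p x_j^2\wedge\lambda^2 .$$
Note that $\sqrt\ell$ satisfies the triangle inequality.

**Pilot estimators.** Split source $k$ into parts 0, 1 and 2, each of size $m_k=\lfloor n_k/3\rfloor$. Apply (2.1) to part 0, with $\mathcal V=\{0\}$ and with $m_k$ in place of $n$ throughout. Keep the $s$ entries of largest magnitude to get $\hat\beta^{(k)}$, and set $\hat H_k=\sqrt{n_k}\hat\beta^{(k)}$. With high probability, $H_k-\hat H_k$ belongs to
$$\mathcal D=\{x:\|x\|_0\le2s,\ \|x\|\le C_2\sqrt{sL}\}.$$

**Joint debiasing.** Fix part 1 or part 2. Denote its design matrices, responses and errors by $\mathbb X_k,\mathbb Y_k,\varepsilon_k$, and let $\hat\Sigma_k=\mathbb X_k^\top\mathbb X_k/m_k$. Given $p\times p$ matrices $M=(M_k)$, set
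$$\tilde H_k=\hat H_k+\sqrt{n_k}\,M_k\mathbb X_k^\top(\mathbb Y_k-\mathbb X_k\hat\beta^{(k)})/m_k .$$
Then $\tilde H-H=\Xi(M,\varepsilon)+D(M,H-\hat H)$, where
$$\Xi(M,\varepsilon)_k=\sqrt{n_k}M_k\mathbb X_k^\top\varepsilon_k/m_k,\qquad D(M,\Delta)_k=(M_k\hat\Sigma_k-I_p)\Delta_k .$$
Let $\mathcal M_k$ consist of the matrices $M_k$ with operator norm at most $C_2$ such that, for all $2s$-sparse unit vectors $u,u'$,
$$|u^\top(M_k\hat\Sigma_k-I_p)u'|\le C_2\sqrt{sL/n_k},\qquad u^\top M_k\hat\Sigma_kM_k^\top u\le C_2. \tag{2.2}$$
For a set $\mathcal Z$ of matrices, write $\|E\|_{\mathcal Z}=\sup_{z\in\mathcal Z}|\langle z,E\rangle|$. To *debias against* $\mathcal Z$ means to use a minimizer over $\prod_k\mathcal M_k$ of
$$Q(M)=\big\{E_g\|\Xi(M,g)\|_{\mathcal Z}^q\big\}^{1/q}+\sup_{\text{all }\Delta_k\in\mathcal D}\|D(M,\Delta)\|_{\mathcal Z}. \tag{2.3}$$
Here $g=(g_k)$ is an auxiliary standard normal vector. The criterion does not involve the responses of the part being debiased.

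**Estimating one combination.** Fix $a\in\mathbb R^K$ and put $R^2=\Phi(a)+K/n$. Call source $k$ *active* if $n_k\ge K$ and $0<|a_k|\le n^{-1/2}$. This step uses only the active sources, relabeled so that $|a_1|\ge|a_2|\ge\cdots$. Define
$$V_k=\sum_{l\ge k}a_l^2,\qquad T_k=L|a_k|+\lambda\sqrt{\log(1+nV_k)},\qquad b_k=La_k^2/T_k\le|a_k| .$$
For a set $F$ of active sources, let $\omega(F)=\sqrt L\|a_F\|$. Call $F$ *light* if $\omega(F)\le2\lambda$.

Given finite sets of vectors $\mathcal P_1,\dots,\mathcal P_p$, let $\mathcal Z(\mathcal P)$ consist of the matrices whose $j$th row is $u_jx_j^\top$, where
$$x_j\in\mathcal P_j,\qquad \sum_ju_j^2\le1,\qquad\sum_j|u_j|\,\omega(\operatorname{supp}x_j)\le R .$$
We estimate $Ha$ in three moves.

1. Let $\mathcal P^{[1]}_j$ contain every vector with entries $\pm b_k$ on a light set and zeros elsewhere. Debias part 1 against $\mathcal Z_1=\mathcal Z(\mathcal P^{[1]})$ to get $\tilde H^{[1]}$. Let $\mathcal A_j$ collect the light sets among
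$$A_j(\theta)=\{k:|\tilde H^{[1]}_{jk}|\vee1\ge T_k/\theta\},\qquad\theta>0.$$
These sets are nested and include the empty set.
2. Let $\mathcal P_j^{[2]}=\{a_A:A\in\mathcal A_j\}$. Debias part 2 against $\mathcal Z_2=\mathcal Z(\mathcal P^{[2]})$ to get $\tilde H^{[2]}$.
3. For $A\in\mathcal A_j$, form the interval with center $\sum_{k\in A}a_k\tilde H^{[2]}_{jk}$ and radius $C_3\omega(A)$. Starting from zero, project onto these intervals one after another, in increasing order of $A$. The final point is $\hat f_j(a)$.

If no source is active, set $\hat f(a)=0$.

**Assembling a subspace.** The map $\hat f$ is nonlinear, so we fit a matrix to it. Let $\eta=(nKsL)^{-1/2}$ and $i_{\max}=\lceil\log_2(4KsL)\rceil+5$. For $0\le i\le i_{\max}$, define the finite sets
$$U_i=\{a\in\eta\mathbb Z^K:\Phi(a)\le 2^iK/n\}.$$
Call a matrix $H'$ *admissible* if $\|H'_k-\hat H_k\|\le C_2\sqrt{sL}$ for all $k$ and, for each $i$,
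$$\ell\{\hat f(a)-H'a\}\le 2^{i+1}C_4K/n \tag{2.4}$$
holds for all but a fraction $64^{-K}/5$ of the points $a\in U_i$.

> **Algorithm 1: Debiased PTL**
>
> *Step 1.* Compute the pilot matrix $\hat H$.
>
> *Step 2.* Compute $\hat f(a)$ for every $a\in U_{i_{\max}}$.
>
> *Step 3.* Choose an admissible matrix $\check H$, and let $\mathcal V$ be its column space.
>
> *Step 4.* Output $\hat\beta=\hat\beta(\mathcal V)$, computed from the target sample.

All choices are made measurably. If a constraint set is empty, we use $M=0$ or $\check H=\hat H$.

## 3. STATISTICAL PROPERTIES

### 3.1. Statistical Consistency

For $\mathcal W\subset\mathbb R^K$, define
$$\Theta(\mathcal W)=\{(B,w,\delta):\max_k\|\beta^{(k)}\|_0\le s,\ w\in\mathcal W,\ \|\delta\|_0\le s_\delta,\ \|\delta\|_1\le h\},$$
and write $r_\delta=s_\delta\lambda^2\wedge h\lambda\wedge h^2$. We take $p\ge3$ and $1\le s,K\le p$, and impose three conditions.

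- **(A1) (Tails)** In every sample, the covariate vectors and the errors have sub-Gaussian norm at most $C_\psi$.
- **(A2) (Covariances)** All eigenvalues of $\Sigma,\Sigma_1,\dots,\Sigma_K$ lie in $[C_{\min},C_{\max}]\subset(0,\infty)$.
- **(A3) (Sample sizes)** We have $K\le c_0n$ and $sL\le c_0\min_kn_k$. At most $K/(sL)$ sources have $n_k<K$.

Here $c_0\in(0,1)$ is a small constant determined by (A1) and (A2). The requirements on the $n_k$ in (A3) follow from $\Lambda\le c_0$, but they also allow $\Lambda\to\infty$.

Lin et al. (2024) assume the convergence rate of the source estimators directly. We instead impose (A1) and (A2) on the sources, which are the usual sufficient conditions for that rate. We do not need their conditions $B^\top\Sigma\delta=0$ and $h=O(1)$, or their bounds on the eigenvalues of $B^\top B$.

**Theorem 1.** *Assume (A1)–(A3), and let $1\le t\le c_0n$. For every $(B,w,\delta)\in\Theta(\mathbb R^K)$ with $\Phi(\bar w)+r_\delta\le c_0$,*
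$$\|\hat\beta-\beta\|^2\le C\Big\{\psi(\bar w)+\Gamma(\bar w)^2+\frac{K+t}n+r_\delta\Big\}$$
*with probability at least $1-C/p-Ce^{-t}$. If $\Sigma_1,\dots,\Sigma_K$ are known, a variant of the estimator satisfies the same statement with $\Gamma$ replaced by zero.*

The proof is in Appendix B. The first two terms are the cost of estimating $Bw$ for known $w$. The third is the cost of not knowing $w$. The fourth is the cost of the residual, and it no longer involves the sources.

**Corollary 1.** *If $\Lambda\le1$, then $\Gamma(\bar w)^2\le\psi(\bar w)\le2\|w\|^2\Lambda$. Consequently, assume (A1), (A2), $\|w\|=O(1)$ and $\Lambda+s_\delta\lambda^2+K/(n\wedge p)=o(1)$. Then Theorem 1 applies with $t=\log(p\wedge n)$, and its bound is at most a constant multiple of (1.1).*

The next corollary evaluates the worst case $\psi^*=\sup_{\|w\|\le1}\psi(\bar w)$.

**Corollary 2.** *(i) If $n\le n_1\le\dots\le n_K$, then*
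$$\psi^*\asymp s\max_k\frac{L+\sqrt{kL}}{n_k}.$$
*(ii) If all $n_k=N$, then for every $n$,*
$$\psi^*\asymp\min\bigg\{\frac{sKL}n,\ \frac{sL}N+s\sqrt{\frac{KL\log(1+n/N)}{nN}}\bigg\}.$$

Both corollaries are proved in Appendix C. For $n\le N$, the source term is thus smaller than $\Lambda=KsL/N$ by a factor of order $K\wedge\sqrt{KL}$.

### 3.2. Minimax Lower Bound

Theorem 2 of Lin et al. (2024) states a lower bound containing $\sum_ksL/(n_k\vee n)$. That bound cannot hold with constants free of $K$. Take standard normal covariates and errors, $n_k=n$, $h=0$, $K\to\infty$, $K=o(p)$ and $KsL=o(n)$. Our Theorem 1 then gives
$$\|\hat\beta-\beta\|^2=O_p\{(sL+s\sqrt{KL}+K)/n\}=o_p(KsL/n).$$
Step 1 of their Appendix G perturbs one source at a time, which yields a maximum over $k$ rather than a sum. The following theorem replaces it.

**Theorem 2.** *Fix $\nu\in(0,1)$. Suppose $p\ge p_0(\nu)$, $s\ge3$, $Ks\vee s_\delta\le p^{1-\nu}$ and $sL\le\min_kn_k$. Let the errors be $N(0,1)$ and the covariates Gaussian, with $\Sigma=I_p$. If $\mathcal W$ contains a closed Euclidean ball of radius $\sqrt{K/n}$, then*
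$$\inf_{\tilde\beta}\sup P\bigg(\|\tilde\beta-\beta\|^2\ge c_\nu\Big[\sup_{w\in\mathcal W}\big\{\psi(\bar w)+\Gamma(\bar w)^2\wedge s\lambda^2\big\}+\frac Kn+r_\delta\Big]\bigg)\ge\frac12 .$$
*The outer supremum is over $\Theta(\mathcal W)$ and over all $\Sigma_k$ with eigenvalues in $[1/2,3/2]$.*

*If the term containing $\Gamma$ is omitted, the bound remains valid under the further restrictions $\Sigma_k=I_p$, $B^\top\Sigma\delta=0$ and $I_K\preceq B^\top B\preceq(1+\Lambda)I_K$.*

The proof is in Appendix E. Suppose now that both theorems apply throughout $\mathcal W$, and take $t$ to be a large constant. There are three cases.

**Case 1: $\Lambda\le1$.** This includes the regime of Lin et al. (2024). By Corollary 1, the bounds match at
$$\sup_{w\in\mathcal W}\psi(\bar w)+K/n+r_\delta .$$
The last part of Theorem 2 shows that the rate is the same on their smaller parameter space. If $\mathcal W$ is the ball of radius $\sqrt{K/n}$ around $w$, then Lemma 5(ii) and Corollary 1 reduce the rate to (1.2). Adapting to the weight profile therefore costs only a constant factor.

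For example, let $n\le n_k=N$ and $|w_k|=k^{-\alpha}$ with $\alpha>1/2$ fixed. Then
$$\psi(\bar w)\asymp\frac sN\Big(L+\sqrt L\sum_{k\le K}k^{1/2-2\alpha}\Big).$$
The sum stays bounded as $K$ grows exactly when $\alpha>3/4$.

**Case 2: $\Lambda>1$ and the $\Sigma_k$ are known.** The same rate is attainable, and it is optimal for $\Sigma_k=I_p$.

**Case 3: $\Lambda>1$ and the $\Sigma_k$ are unknown.** The bounds match whenever $\Gamma(\bar w)^2\lesssim\psi(\bar w)+s\lambda^2$ on $\mathcal W$. For example, let $n_k=N$, $h=0$, $K=o(n)$ and $n\le sL\le c_0N$, with $p\to\infty$. Then uniformly consistent estimation over $\|w\|\le1$ is possible if and only if $\sqrt K\,sL/N\to0$. The bound (1.1) requires $KsL/N\to0$.

## 4. CONCLUDING REMARKS

We have found the local and global minimax rates for the approximate-linear model in the regime where PTL was analyzed. Three questions remain. First, Algorithm 1 is not a polynomial-time procedure, whereas PTL is. We report no numerical results, and we do not know whether (1.2) can be attained efficiently. Second, the procedure uses $s$ and the constants in (A1) and (A2), and it would be useful to adapt to them. Third, in Case 3 our bounds do not match when $\Gamma^2\gg\psi+s\lambda^2$.

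## REFERENCES

Blum, M., Luby, M. and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47.

Bunea, F., Tsybakov, A. B. and Wegkamp, M. H. (2007). Aggregation for Gaussian regression. *Ann. Statist.* 35.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Ann. Statist.* 45.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Collier, O., Comminges, L., Tsybakov, A. B. and Verzelen, N. (2018). Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* 46.

Collier, O. and Dalalyan, A. S. (2017). Minimax estimation of a multidimensional linear functional in sparse Gaussian models and robust estimation of the mean. arXiv:1712.05495.

Du, S. S., Hu, W., Kakade, S. M., Lee, J. D. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.

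Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR* 15.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *JMLR* 18.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B* 84.

Lin, Z., Zhao, J., Wang, F. and Wang, H. (2024). Profiled transfer learning for high dimensional linear model. arXiv:2406.00701.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *JASA* 118.

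Tripuraneni, N., Jin, C. and Jordan, M. I. (2021). Provable meta-learning of linear representations. *ICML*.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xie, J. and Huang, D. (2025). Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.

Xiong, X., Guo, Z. and Cai, T. (2023). Guided adversarial robust transfer learning with source mixing. arXiv:2309.06534.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B* 76.

## Appendix A. Some Useful Lemmas of Theorem 1

**Lemma 1 (Chaining).** *Let $(\xi_t)$ be a continuous process on a bounded Euclidean set $\mathcal T$, with $\xi_{t_0}=0$ for some $t_0$. Suppose $\|\xi_t-\xi_{t'}\|_{\psi_2}\le\|t-t'\|\wedge\varrho$. For $x\ge1$, with probability at least $1-2e^{-x}$,*
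$$\sup_t|\xi_t|\le C\{\mathrm{gw}(\mathcal T)+\varrho\sqrt x\}.$$
*The $L_x$ norm of the supremum satisfies the same bound.*

*Proof.* Apply Theorem 8.5.5 of Vershynin (2018) with the metric $\|t-t'\|\wedge\varrho$. Its $\gamma_2$ functional is at most the Euclidean one, which is at most $C\,\mathrm{gw}(\mathcal T)$ by Talagrand's majorizing measure theorem (Theorem 8.6.1 there). Integrating the tail gives the moment bound. ∎

**Lemma 2 (Profiling).** *Let $c_1$ be small and $C_1$ large. Let $\mathcal V$ be fixed, with $\dim\mathcal V\le c_1n$, and let $v^0\in\mathcal V$ satisfy $\ell(\beta-v^0)\le c_1$. For $1\le t\le c_1n$, with probability at least $1-Ce^{-t}$,*
$$\|\hat\beta(\mathcal V)-\beta\|^2\le C\{\ell(\beta-v^0)+(\dim\mathcal V+t)/n\}.$$

*Proof.* Let $\mathbb X$ be the target design. For $J\subset\{1,\dots,p\}$ with $\lambda^2|J|\le c_1$, put $\mathcal V_J=\mathcal V+\operatorname{span}(\beta,e_j:j\in J)$. There are at most $2e^{c_1n}$ such spaces, each of dimension at most $3c_1n$. Apply Theorem 4.6.1 of Vershynin (2018) and a union bound. With probability at least $1-Ce^{-c_1n}$, we have $\|\mathbb Xx\|^2/n\asymp\|x\|^2$ on all of them.

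Let $P_J$ be the projection onto $\mathbb X\mathcal V_J$. Condition on $\mathbb X$, use Lemma 1 with $x=t+2|J|L$, and sum over $J$. With probability at least $1-Ce^{-t}$,
$$\|P_J\varepsilon\|^2\le C(\dim\mathcal V+|J|L+t)\quad\text{for all }J.$$

Let $\delta^0$ keep the entries of $\beta-v^0$ that exceed $\lambda$ in magnitude. Denote its support by $J^0$, and put $x^0=v^0+\delta^0-\beta$. Then $\|x^0\|^2+\lambda^2|J^0|=\ell(\beta-v^0)$, so $(v^0,\delta^0)$ is feasible.

Write $\hat x=\hat\beta(\mathcal V)-\beta$ and $\hat J=\operatorname{supp}\hat\delta$. Compare the two values of (2.1), using $2|\varepsilon^\top\mathbb Xx|\le\|\mathbb Xx\|^2/2+2\|P_J\varepsilon\|^2$ for $x\in\mathcal V_J$. This gives
$$\frac{\|\mathbb X\hat x\|^2}{2n}+C_1\lambda^2|\hat J|\le\frac{3\|\mathbb Xx^0\|^2}{2n}+C_1\lambda^2|J^0|+\frac{2\|P_{\hat J}\varepsilon\|^2+2\|P_{J^0}\varepsilon\|^2}n .$$
For large $C_1$, the left side absorbs the term in $|\hat J|$ on the right. ∎

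Write $\Omega_k=\Sigma_k^{-1}$. Let $\mathcal G$ be the event that the following hold for every $k$:

- $H_k-\hat H_k\in\mathcal D$;
- in parts 1 and 2, $\Omega_k\in\mathcal M_k$ and $u^\top\hat\Sigma_ku\le C_2$ for all $4s$-sparse unit vectors $u$.

For large $C_2$, we have $P(\mathcal G^c)\le C/p$. The first property follows from Lemma 2 with $t=2L$, since keeping the $s$ largest entries at most doubles the distance to an $s$-sparse vector. For the second, note that $u^\top\Omega_k\hat\Sigma_ku'$, $u^\top\Omega_k\hat\Sigma_k\Omega_ku'$ and $u^\top\hat\Sigma_ku'$ are averages of i.i.d. sub-exponential variables. Apply Bernstein's inequality over $1/4$-nets for all pairs of supports of size at most $4s$. The deviations from the means are uniformly at most $C\sqrt{sL/n_k}$, except with probability $p^{-2}$. Finally, sum over the $K\le p$ sources.

**Lemma 3 (Joint debiasing).** *Fix $a$ and use only its active sources. Let $\mathcal Z$ be a fixed symmetric set containing zero, with $\|z_k\|\le|a_k|$ and $\|z\|_F\le\varrho$ for all $z\in\mathcal Z$. Debias against $\mathcal Z$. Then on $\mathcal G$, outside an event of probability at most $Ce^{-q}$,*
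$$\|\tilde H-H\|_{\mathcal Z}\le C\{\mathrm{gw}(\mathcal Z)+\Gamma(a)+\varrho\sqrt q\}.$$

*Proof. Step 1.* Condition on the designs, which fixes the minimizer $\hat M$. Then $\|\Xi(\hat M,\varepsilon)\|_{\mathcal Z}=\sup_{t\in\mathcal T}\langle t,\varepsilon\rangle$ for a fixed symmetric set $\mathcal T$. By Lemma 1, this is at most $C\{\mathrm{gw}(\mathcal T)+\sqrt q\sup_{\mathcal T}\|t\|\}$ with probability at least $1-2e^{-q}$.

Both terms are at most $C\{E_g\|\Xi(\hat M,g)\|_{\mathcal Z}^q\}^{1/q}$, because a standard normal variable has $L_q$ norm at least $c\sqrt q$. Hence, on $\mathcal G$,
$$\|\tilde H-H\|_{\mathcal Z}\le CQ(\hat M)\le CQ(\Omega).$$
It remains to bound the two terms of $Q(\Omega)$.

*Step 2.* Condition instead on $g$, and let $\bar g=\max_k\|g_k\|/\sqrt{m_k}$. For any matrix $z$, the variable $\langle z,\Xi(\Omega,g)\rangle$ is linear in the independent covariate vectors. Its $\psi_2$ norm is therefore at most $C\bar g\|z\|_F$. Active sources satisfy $q\le7n_k$, so $E\bar g^q\le KC^q\le(2C)^q$. The moment bound in Lemma 1 gives
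$$E\,E_g\|\Xi(\Omega,g)\|^q_{\mathcal Z}\le C^q\{\mathrm{gw}(\mathcal Z)+\varrho\sqrt q\}^q .$$
Markov's inequality now bounds the first term of $Q(\Omega)$ with probability at least $1-e^{-q}$.

*Step 3.* Let $\mathcal G_k$ be the event that, in the present part, $u^\top\hat\Sigma_ku\le C_2$ for all $4s$-sparse unit $u$. For such a $u$ and any $x\in\mathbb R^p$, put $\xi=\sqrt{m_k}\,x^\top(\Omega_k\hat\Sigma_k-I_p)u$. We claim that
$$E(e^\xi1_{\mathcal G_k})\le e^{C\|x\|^2}. \tag{A.1}$$
The variable $\xi$ is a sum of $m_k$ independent centered terms with sub-exponential norm at most $C\|x\|/\sqrt{m_k}$. This gives (A.1) when $\|x\|\le c\sqrt{m_k}$. Otherwise, let $C'=(C_\psi/C_{\min})^2$. On $\mathcal G_k$,
$$\xi\le C\|\mathbb X_k\Omega_kx\|+\sqrt{m_k}\|x\|\le\frac{\|\mathbb X_k\Omega_kx\|^2}{C'\|x\|^2}+C\|x\|^2 .$$
The exponential of the fraction has mean at most $2^{m_k}\le e^{C\|x\|^2}$. This proves (A.1).

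Let $\mathcal G'=\bigcap_k\mathcal G_k$. By (A.1), independence of the sources and Chernoff's bound,
$$\big\|\langle z,D(\Omega,\Delta)\rangle1_{\mathcal G'}\big\|_{\psi_2}^2\le C\sum_k\|z_k\|^2\|\Delta_k\|^2/n_k$$
for all matrices $z$ and all $\Delta$ with $4s$-sparse columns.

Now restrict to $z\in\mathcal Z$ and $\Delta_k\in\mathcal D$. Each variable of this process has $\psi_2$ norm at most $C\varrho$. By bilinearity, the increments have squared $\psi_2$ norm at most
$$C\|z-z'\|_F^2+C\sum_ka_k^2\|\Delta_k-\Delta_k'\|^2/n_k .$$
Index the process by $(z,(a_k\Delta_k/\sqrt{n_k})_k)$. Since $\mathrm{gw}(\mathcal D)\le CsL$, the index set has Gaussian width at most $\mathrm{gw}(\mathcal Z)+C\Gamma(a)$. Lemma 1 with $x=q$ bounds the second term of $Q(\Omega)$. ∎

**Lemma 4 (Widths).** *We have $\mathrm{gw}(\mathcal Z_1)\le CR$, and $\mathrm{gw}(\mathcal Z_2)\le CR$ for every realization of the $\mathcal A_j$.*

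*Proof.* Let $g_1,\dots,g_p$ be independent standard normal vectors. By the definition of $\mathcal Z(\mathcal P)$,
$$\mathrm{gw}\{\mathcal Z(\mathcal P)\}\le R\;E\max_j\max_{0\ne x\in\mathcal P_j}\frac{|x^\top g_j|}{\omega(\operatorname{supp}x)} .$$
For $\mathcal Z_2$, the maximum is over at most $pK\le p^2$ normal variables of variance $1/L$. Its mean is therefore bounded.

For $\mathcal Z_1$, fix $0<\theta\le3\lambda$ and set
$$G_j(\theta)=\theta^{-1}\max_{\omega(F)\le\theta}\sum_{k\in F}b_k|g_{jk}|,\qquad t_k=3T_k/\theta,\qquad y_k=LV_k/\theta^2,$$
with $y_k=0$ beyond the last active source. Bernoulli's inequality gives $t_k^2\ge\log(1+y_k)$. Also, $b_kt_k=3La_k^2/\theta=3\theta(y_k-y_{k+1})$.

Use $|g_{jk}|\le2t_k+(|g_{jk}|-2t_k)_+$ and $E(|g_{jk}|-2t_k)_+\le e^{-2t_k^2}$. Then
$$EG_j(\theta)\le6+3\sum_k(y_k-y_{k+1})\frac{e^{-2t_k^2}}{t_k}\le6+3\int_0^\infty\frac{dy}{(1+y)^2\sqrt{\log(1+y)}}=6+3\sqrt\pi .$$
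Since $b_k\le|a_k|$, the function $G_j(\theta)$ is $L^{-1/2}$-Lipschitz in $g_j$.

Take a nonempty light set $F$ with smallest element $k$. For $i=\lceil\|a_F\|^2/a_k^2\rceil\le K$, the number $\theta=\sqrt{Li}\,|a_k|$ satisfies $\omega(F)\le\theta\le\sqrt2\,\omega(F)\le3\lambda$. Thus only $pK^2\le p^3$ pairs $(j,\theta)$ are needed. By Gaussian concentration, the maximum of $G_j(\theta)$ over them has bounded mean. ∎

**Lemma 5 (Properties of the rate).**

(i) *$\Phi$ is nondecreasing in each $|a_k|$, and $\Phi(a/32)\le\Phi(a)/32$. The same holds for $\psi$.*

(ii) *$\Phi(a\pm a')\le12\{\Phi(a)+\Phi(a')\}$. The same holds for $\psi$.*

(iii) *If $\|a\|_\infty\le n^{-1/2}$, then $\psi(a)\le3sKL/n$. If also $sL\le\min_kn_k$, then $\Phi(a)\le4K^2sL/n$.*

(iv) *$s\sum_{k\text{ active}}|a_k|T_k\le C\psi(a)$.*

*Proof.* Part (i) is immediate. Part (iii) follows from $\log(1+K)\le2L$ and $\Gamma(a)\le K\sqrt{sL/n}$.

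For (ii), write $\psi(a)=s\sum_k\phi_k(a_{(k)})$. Then $\phi_k(2x)\le4\phi_k(x)$ and $\phi_{2l-1}\le\phi_{2l}\le\sqrt2\phi_l$. For $k\in\{2l-1,2l\}$, we have $(a\pm a')_{(k)}\le a_{(l)}+a'_{(l)}$. Summing gives the claim for $\psi$ with constant $8\sqrt2<12$. The claim for $\Phi$ follows because $\Gamma$ is a norm.

For (iv), by (i) we may set the inactive entries to zero. The function $G(x)=\sqrt{x\log(1+nx)}$ is subadditive, because $G(x)/x$ decreases. For $2^i\le K$, put $v_i=2^ia_{(2^i)}^2$ and $\bar v_i=\sum_{l\ge i}v_l$. If $2^i\le k<2^{i+1}$, then $V_k\le\bar v_i$ and $a_{(k)}\le2^{-i/2}\sqrt{\bar v_i}$. Hence
$$\sum_ka_{(k)}\sqrt{\log(1+nV_k)}\le\sum_i2^{i/2}G(\bar v_i)\le\sum_i2^{i/2}\sum_{l\ge i}G(v_l)\le4\sum_l2^{l/2}G(v_l).$$
Finally, $2^{l/2}G(v_l)\le3\sum_{2^{l-1}<k\le2^l}a_{(k)}\{\log(1+nka_{(k)}^2)\}^{1/2}$. ∎

**Lemma 6 (One combination).** *Let $C_3$ and then $C_4$ be sufficiently large. For each fixed $a\in\mathbb R^K$,*
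$$P\big(\mathcal G\cap\big\{\ell(\hat f(a)-Ha)>C_4(\Phi(a)+K/n)\big\}\big)\le Ce^{-q}.$$

*Proof.* Let $f=\sum_{k\text{ active}}a_kH_k$. By (A3), the vector $Ha-f$ has at most $K/L+sn\|a\|^2$ nonzero entries. Thus $\ell(Ha-f)\le R^2$, and it suffices to estimate $f$. All source indices below are active.

Put $E^{[i]}=\tilde H^{[i]}-H$ and
$$S_j=\{k:H_{jk}\ne0\},\qquad\tau_j^2=\sum_{k\in S_j}|a_k|T_k .$$
Then $\omega(S_j)\le\tau_j$. Each column of $H$ is $s$-sparse, so Lemma 5(iv) gives $\sum_j\tau_j^2\le CR^2$. We also set $\varrho=\|a\|\wedge2n^{-1/2}$, which satisfies
$$q\varrho^2\le20K/n+2L\|a\|^2\le20R^2 .$$

*Step 1: errors along the test vectors.* The sets $\mathcal Z_1$ and $\mathcal Z_2$ satisfy the hypotheses of Lemma 3 with this $\varrho$. For $\mathcal Z_2$, we condition on parts 0 and 1. By Lemmas 3 and 4, we may therefore assume $\|E^{[i]}\|_{\mathcal Z_i}\le C_3R$ for $i=1,2$. Define
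$$\rho^{[i]}_j=\max_{x\in\mathcal P_j^{[i]}}\Big\{\Big|\sum_kx_kE^{[i]}_{jk}\Big|-C_3\,\omega(\operatorname{supp}x)\Big\}\ge0 .$$
Take a maximizer in each row, and let $\omega_j$ be its value of $\omega$. Let $u\ge0$ be a unit vector. Multiply the $j$th maximizer by $\pm u_j$, and divide the resulting matrix by $1\vee(\sum_ju_j\omega_j/R)$. The result belongs to $\mathcal Z_i$. With suitable signs, this gives
$$\sum_ju_j(\rho_j^{[i]}+C_3\omega_j)\le C_3\Big(R+\sum_ju_j\omega_j\Big).$$
Hence $\|\rho^{[i]}\|\le C_3R$.

*Step 2: errors on the support.* Let $S_j^+=\{k\in S_j:T_k>\tau_j\}$ if $\tau_j\le\lambda$, and let $S_j^+$ be empty otherwise. Then $\sum_{S_j^+}|a_k|\le\tau_j$. Define
$$\rho^{[3]}_j=\sum_{k\in S_j^+}|a_kE^{[1]}_{jk}| .$$
Let $\mathcal Z_3$ be the nonrandom set of matrices with entries $\pm u_ja_k1\{k\in S_j^+\}$, where $\|u\|\le1$. Then $\|\rho^{[3]}\|=\|E^{[1]}\|_{\mathcal Z_3}$ and $\mathrm{gw}(\mathcal Z_3)\le(\sum_j\tau_j^2)^{1/2}$. Each $z\in\mathcal Z_3$ satisfies $\|z\|_F\le\varrho$, $\|z_k\|\le|a_k|$ and $\operatorname{supp}z_k\subset\operatorname{supp}H_k$.

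On $\mathcal G$, the first constraint in (2.2) gives $\|D(\hat M,H-\hat H)\|_{\mathcal Z_3}\le C\Gamma(a)$. Given the designs, the second constraint shows that $\langle z,\Xi(\hat M,\varepsilon)\rangle$ has increments with $\psi_2$ norm at most $C\|z-z'\|_F$ on $\mathcal Z_3$. By Lemma 1, $\|\rho^{[3]}\|\le CR$ outside an event of probability $2e^{-q}$.

*Step 3: a good set in each row.* Fix $j$, and suppose that $\theta$ satisfies
$$\tau_j+\rho_j^{[1]}<\theta\le\lambda/(C_3+4). \tag{A.2}$$
Then $A=A_j(\theta)$ is contained in $S_j\cup F_0\cup F_1$, where
$$F_0=\{k:T_k\le\theta\},\qquad F_1=\{k:|E^{[1]}_{jk}|\ge T_k/\theta\}.$$
If $k$ is the smallest element of $F_0$, then $nV_k\le e^{\theta^2/\lambda^2}-1\le2\theta^2/\lambda^2$. Thus $\omega(F_0)\le\sqrt2\,\theta$.

Every light subset $F$ of $F_1$ satisfies
$$\omega(F)^2/\theta\le\sum_{k\in F}b_k|E^{[1]}_{jk}|\le C_3\omega(F)+\theta,$$
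and hence $\omega(F)\le(C_3+1)\theta\le\lambda$. Adding one active source increases $\omega$ by at most $\lambda$, so the enlarged set is still light. By induction, $\omega(F_1)\le(C_3+1)\theta$. It follows that $\omega(A)\le(C_3+4)\theta\le\lambda$, so $A\in\mathcal A_j$.

For any set $A'$, let $d(A')=\sum_{k\notin A'}|a_kH_{jk}|$. If $k\in S_j\setminus A$, then $T_k>\theta$ and $|H_{jk}|\le T_k/\theta+|E^{[1]}_{jk}|$. In particular, $k\in S_j^+$. Therefore
$$d(A)\le\tau_j^2/\theta+\rho_j^{[3]}\le\theta+\rho_j^{[3]} .$$

*Step 4: the projections.* The interval attached to $A'\in\mathcal A_j$ lies within distance $d(A')+\rho_j^{[2]}$ of $f_j$. Just after the projection for $A$, the error is thus at most $2C_3\omega(A)+d(A)+\rho_j^{[2]}$.

The projection of a point onto an interval lies between that point and any point of the interval. So the error after a projection is at most the larger of the previous error and the distance from $f_j$ to the interval. Since $d(A')\le d(A)$ for $A'\supset A$, the same bound holds for $\hat f_j(a)$.

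Let $\theta$ decrease to $\tau_j+\rho_j^{[1]}$. We obtain
$$|\hat f_j(a)-f_j|\wedge\lambda\le C\big(\tau_j+\rho_j^{[1]}+\rho_j^{[2]}+\rho_j^{[3]}\big).$$
This inequality is trivial if no $\theta$ satisfies (A.2). Squaring and summing over $j$ gives $\ell(\hat f(a)-f)\le CR^2$. ∎

## Appendix B. Proof of Theorem 1

*Step 1: the true matrix is admissible.* On $\mathcal G$, the matrix $H$ satisfies the column constraints. For each $i$, apply Lemma 6 and Markov's inequality to the fraction of $U_i$ on which (2.4) fails for $H$. This gives
$$P(\mathcal G,\ H\text{ not admissible})\le C(i_{\max}+1)64^Ke^{-5K-2L}\le C/p,$$
since $i_{\max}\le CL$. From now on, $H$ and $\check H$ are both admissible.

*Step 2: from most lattice points to all.* Let $i\le i_{\max}-5$. Divide a point of $U_{i+5}$ by 32, and round each coordinate toward zero in $\eta\mathbb Z$. By Lemma 5(i), the result lies in $U_i$. Each result has at most $63^K$ preimages, so $|U_{i+5}|\le64^K|U_i|$.

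Call a point of $U_{i+5}$ *bad* if (2.4), at level $i+5$, fails there for $H$ or for $\check H$. There are at most $2|U_i|/5$ bad points.

Fix $a\in U_i$. For each $a'\in U_i$, both $a'$ and $a-a'$ lie in $U_{i+5}$ by Lemma 5(ii). At most $4|U_i|/5$ choices of $a'$ make one of the two bad. Take any other choice, and write $a=a'+(a-a')$. The triangle inequality for $\sqrt\ell$ gives
$$\ell\{(\check H-H)a\}\le C2^iK/n\quad\text{for every }a\in U_i. \tag{B.1}$$

*Step 3: the true weights.* Let $a_k=w_k/\sqrt{n_k}$ if this has magnitude at most $n^{-1/2}$, and let $a_k=0$ otherwise. Each omitted source has $\bar w_k^2=1/n$ and affects at most $s$ coordinates. Hence $\ell(Bw-Ha)\le sL\|\bar w\|^2$.

Round $a$ toward zero to get $a^\circ\in\eta\mathbb Z^K$. The column constraints imply
$$\|(\check H-H)(a-a^\circ)\|\le2C_2K\eta\sqrt{sL}=2C_2\sqrt{K/n}.$$
By Lemma 5, $\Phi(a^\circ)\le\Phi(\bar w)$ and $a^\circ\in U_{i_{\max}-5}$. Apply (B.1) to $a^\circ$ with the smallest possible $i$. Since $\ell(\delta)\le r_\delta$, we conclude that
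$$\ell(\beta-\check Ha)\le C\{\Phi(\bar w)+K/n+r_\delta\}.$$
For small $c_0$, the right side is at most $c_1$. The matrix $\check H$ is independent of the target sample. Lemma 2 with $v^0=\check Ha$ proves the bound.

*Step 4: known covariances.* Use $M=\Omega$, and replace $\Phi$ by $\psi$ throughout the procedure. Condition on the pilot estimators. In Step 3 of Lemma 3, $\Delta$ is then a single point, so $\Gamma(a)$ disappears. Since $M$ no longer depends on $\mathcal Z$, that lemma also applies directly to $\mathcal Z_3$. The rest of the proof is unchanged. ∎

## Appendix C. Proofs of Corollaries 1 and 2

*Corollary 1.* The Cauchy–Schwarz inequality gives $\Gamma(\bar w)^2\le\Lambda sL\|\bar w\|^2\le\psi(\bar w)$. Since $\log(1+x)\le x$,
$$\psi(\bar w)\le s\sum_k(L+\sqrt{kL})\bar w_{(k)}^2\le2sL\sum_kk\bar w_{(k)}^2\le2sL\|\bar w\|_1^2\le2\|w\|^2\Lambda. \tag{C.1}$$
The comparison with (1.1) follows because $\lambda\le r_n$.

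*Corollary 2(i).* Here $nk\bar w_{(k)}^2\le n\|\bar w\|^2\le1$, so the first inequality in (C.1) is sharp up to a constant. By the rearrangement inequality, its right side is at most $s\sum_k(L+\sqrt{kL})w_k^2/n_k$. This gives the upper bound. For the lower bound, fix $k$ and take $w_l^2=n_l/(kn_k)$ for $l\le k$, with the other weights zero.

*Corollary 2(ii).* Lemma 5(iii) gives $\psi^*\le3sKL/n$. The other upper bound follows from $k\bar w_{(k)}^2\le\|\bar w\|^2\le1/N$ and $\|\bar w\|_1\le\sqrt{K/N}$.

For the lower bound, take $w_k=K^{-1/2}$. If $KN<n$, then $\psi(\bar w)\ge sKL/n$. Otherwise $\bar w_k=(KN)^{-1/2}$, and the terms with $k\ge K/2$ give the second expression in the minimum, up to a constant. ∎

## Appendix D. Some Useful Lemmas of Theorem 2

**Lemma 7 (Many labels).** *Under a prior on the parameters, let each label $J_i$ be uniform on $d\ge2^{16}$ values, with mutual information $I(J_i;\mathrm{data})\le(\log d)/16$. Suppose*
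$$\|\tilde\beta-\beta\|^2\ge\sum_i\pi_i1\{\hat J_i\ne J_i\}1_{\mathcal H_i}$$
*for estimators $\hat J_i$, constants $\pi_i\ge0$ and events with $P(\mathcal H_i)\ge7/8$. Then $P(\|\tilde\beta-\beta\|^2\ge\sum_i\pi_i/2)\ge1/2$.*

*Proof.* Fano's inequality gives $P(\hat J_i=J_i)\le\{I(J_i;\mathrm{data})+\log2\}/\log d\le1/8$. Each product of indicators therefore vanishes with probability at most $1/4$. Apply Markov's inequality to the total weight of the vanishing terms. ∎

**Lemma 8 (A Gaussian identity).** *Let $\|r\|<1$. For unit vectors $v\perp r$, let $P_v=N(0,I+rv^\top+vr^\top)$, and let $P_0=N(0,I)$. Then*
$$\int \frac{dP_v\,dP_{v'}}{dP_0}=(1-\|r\|^2v^\top v')^{-1}.$$

*Proof.* Write the two covariance matrices as $I+A$ and $I+A'$. Their eigenvalues lie in $(0,2)$, so the integral is finite and equals $\det(I-AA')^{-1/2}$. The matrix $AA'=(v^\top v')rr^\top+\|r\|^2vv'^\top$ has the eigenvalue $\|r\|^2v^\top v'$ twice, and its other eigenvalues are zero. ∎

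## Appendix E. Proof of Theorem 2

It suffices to prove a lower bound for each of five terms separately, since their maximum is at least one fifth of their sum. In Steps 1–4, we fix an arbitrary $w\in\mathcal W$. Set
$$s'=\lfloor(s-1)/2\rfloor\ge s/4,\qquad d=\lfloor p^\nu/4\rfloor,\qquad\zeta=\nu/200 .$$
For large $p$, we have $d\ge2^{16}$, $e^{4\zeta L}\le d$ and $1+3\zeta L\le(\log d)/16$. The coordinates after the first $K$ contain at least $p^{1-\nu}$ disjoint *blocks* of size $d$.

We always take $\beta^{(k)}=e_k+\gamma_k$, with $\gamma_k$ supported on the blocks. Unless stated otherwise, $\gamma_k=0$, $\delta=0$ and $\Sigma_k=I_p$. Certain blocks receive independent labels $J_i$, each uniform on its block. On such a block, $\beta$ will equal $x_ie_{J_i}$ with $x_i\ge0$.

Let $\hat J_i$ be the position of the largest entry of $\tilde\beta$ in block $i$. If $\hat J_i\ne J_i$, the squared error on that block is at least $x_i^2/2$. To use Lemma 7, it is thus enough to show $I(J_i;\mathrm{data})\le1+3\zeta L$.

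Each prior consists of independent *cells*. Within a cell, the labels $J=(J_1,\dots,J_m)$ play symmetric roles. Reveal all other cells, and subtract their contributions and those of the $e_k$ from the responses. Let $P_J^{(k)}$ be the resulting law of source sample $k$ given $J$. The source samples are conditionally independent. For any laws $Q_k$ not depending on $J$,
$$m\,I(J_i;\mathrm{data})\le\sum_kE\,\mathrm{KL}(P_J^{(k)}\|Q_k)+\frac n2E\|\beta_{\mathrm{cell}}\|^2, \tag{E.1}$$
where $\beta_{\mathrm{cell}}$ is the contribution of the cell to $\beta$.

To justify (E.1), note that independence and symmetry bound its left side by $I(J;\mathrm{data}\mid\text{other cells})$. Apply the chain rule, first to the sources and then to the target. The target's contribution is at most the mean divergence of its law, given all the parameters, from the law with $\beta_{\mathrm{cell}}=0$.

*Step 1: the term $sL\|\bar w\|^2$.* Give each source with $w_k\ne0$ its own $s'$ blocks, each forming one cell. At each of their labels, let $\gamma_k$ equal $\sqrt{\zeta L}\,\bar w_k/w_k$. This has magnitude at most $\sqrt{\zeta L/n_k}$. The corresponding entry of $\beta$ is $\sqrt{\zeta L}\,\bar w_k\le\sqrt\zeta\,\lambda$.

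Take $Q_k$ to be the law with zero coefficient. Then (E.1) is at most $\zeta L$, and Lemma 7 gives the lower bound $c\,sL\|\bar w\|^2$.

*Step 2: the second part of $\psi$.* Relabel the sources so that $\bar w_k$ is nonincreasing. For each $g\in\{1,2,4,\dots\}$ with $2g\le K$, consider the group of sources $g<k\le2g$. Put
$$\alpha=\bar w_{2g},\qquad x=ng\alpha^2\le g,\qquad \psi_g=s\lambda g\alpha\sqrt{\log(1+x)} .$$
Bounding the terms of $\psi$ with $2g\le k<4g$ together gives
$$\psi(\bar w)\le2sL\|\bar w\|^2+4\sum_g\psi_g .$$
Keep a group only if $x>0$ and $g\log(1+x)\ge10^4Lx$. Every other group has $\psi_g\le100sLg\alpha^2$. These groups contribute at most $100sL\|\bar w\|^2$ to $\sum_g\psi_g$, which Step 1 covers.

For a kept group, define
$$y=x\vee1,\qquad\mu^2=\zeta\log(1+y),\qquad m_*=\sqrt{gy\log(1+y)/L},\qquad m=\lceil m_*\rceil .$$
We have $g\log(1+y)\ge10^4Ly\log2$ and $\log(1+y)\le L$. Hence $m_*\ge1$ and $g/m_*\ge83$. In particular, $m\le2m_*$ and $g/m\ge32$.

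Give the group $s'$ cells of $m$ blocks each. All groups together use at most $s'K$ blocks. In each cell, every source $k$ of the group independently picks one of the $m$ blocks uniformly. It places the value $\mu\alpha/w_k$ at that block's label. This value has magnitude at most $\mu/\sqrt{n_k}$.

The entry of $\beta$ at $J_i$ is $\mu\alpha Z_i$, where $Z_i\sim\mathrm{Bin}(g,1/m)$. By Chebyshev's inequality, $\mathcal H_i=\{Z_i\ge g/(2m)\}$ has probability at least $7/8$. The target term in (E.1) is at most
$$n\mu^2\alpha^2g^2/m\le\zeta gy\log(1+y)/m\le\zeta mL .$$

For source $k$, write $b=\mu\alpha/w_k$ and divide the response by $\sqrt{1+b^2}$. If the source picks coordinate $j$, one observation has the law $P_v$ of Lemma 8, with $v=(e_j,0)$ and $r=(0,b/\sqrt{1+b^2})$. Take $Q_k=P_0^{\otimes n_k}$. Then
$$\mathrm{KL}(P_J^{(k)}\|Q_k)\le\chi^2(P_J^{(k)}\|Q_k)=\frac{(1+b^2)^{n_k}-1}m\le\frac{(1+y)^\zeta-1}m\le\frac{\zeta y}m .$$
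The sum over the group is at most $\zeta mL/\log2$. Thus $I(J_i;\mathrm{data})\le3\zeta L$.

Apply Lemma 7 to all kept groups at once, with $\pi_i=\mu^2\alpha^2g^2/(8m^2)$. One group contributes
$$\frac{s'\mu^2\alpha^2g^2}{8m}\ge c\,s\alpha^2g^{3/2}\sqrt{\frac{L\log(1+y)}y}\ge c\,s\alpha^2g^{3/2}\sqrt{\frac{L\log(1+x)}x}=c\,\psi_g .$$
Together with Step 1, this gives the lower bound $c\,\psi(\bar w)$.

*Step 3: the term $\Gamma(\bar w)^2\wedge s\lambda^2$.* If $n\|\bar w\|^2\ge1$, Step 1 suffices. Otherwise $\bar w_k=|w_k|/\sqrt{n_k}$ for all $k$, and we may assume $w\ne0$. Set
$$\vartheta=1\wedge\{\sqrt s\,\lambda/\Gamma(\bar w)\},\qquad\kappa_k^2=\zeta\vartheta s'L/n_k\le1/4 .$$
Use one cell with $s'$ labels, and let $u=s'^{-1/2}\sum_ie_{J_i}$. Take $s'$ further disjoint sets of coordinates, each a union of $K$ unused blocks. Independently for each $k$, let $v_k$ have the entry $s'^{-1/2}$ at one uniform position in each of these sets. Choose $\sigma_k\in\{-1,1\}$ with $\sigma_kw_k=|w_k|$, and define
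$$\gamma_k=\kappa_kv_k+\sigma_k\kappa_k^2u,\qquad\Sigma_k=I_p-\sigma_k\kappa_k(uv_k^\top+v_ku^\top).$$
Then $\|\beta^{(k)}\|_0\le s$, the eigenvalues of $\Sigma_k$ lie in $[1/2,3/2]$, and $\Sigma_k\gamma_k=\kappa_k(1-\kappa_k^2)v_k$.

After the contribution of $e_k$ is subtracted, the response has variance $1+\kappa_k^2(1-\kappa_k^2)$. This does not depend on $u$ or $v_k$. Standardize the response. One observation then has the law in Lemma 8, with $v=(v_k,0)$ and $r=(-\sigma_k\kappa_ku,\kappa_k')$ for a constant $0\le\kappa'_k\le\kappa_k$.

For an independent copy $v_k'$, we have $s'v_k^\top v_k'\sim\mathrm{Bin}(s',1/(Kd))$. Since $(1-z)^{-1}\le e^{2z}$ on $[0,1/2]$,
$$\mathrm{KL}(P_J^{(k)}\|P_0^{\otimes n_k})\le\log E\exp(4n_k\kappa_k^2v_k^\top v'_k)\le\frac{s'e^{4\zeta L}}{Kd}\le\frac{s'}K .$$

Next,
$$\beta_{\mathrm{cell}}=\tau u+\sum_kw_k\kappa_kv_k,\qquad \tau=\zeta\vartheta(s'/s)\Gamma(\bar w).$$
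The two parts are orthogonal, and $\tau^2\le\zeta s'\lambda^2$. Since $Ev_k^\top v_l=1/(Kd)$ for $k\ne l$,
$$E\Big\|\sum_kw_k\kappa_kv_k\Big\|^2\le2\sum_kw_k^2\kappa_k^2\le2\zeta s'\lambda^2 .$$
By (E.1), $I(J_i;\mathrm{data})\le1+3\zeta L$. Lemma 7 gives the lower bound $\tau^2/4\ge c\{\Gamma(\bar w)^2\wedge s\lambda^2\}$.

*Step 4: the term $r_\delta$.* Use $s_\delta\wedge\lceil h/\lambda\rceil$ cells of one block each. Let $\delta$ equal $\sqrt\zeta(\lambda\wedge h)$ at each label. Then $\|\delta\|_0\le s_\delta$, $\|\delta\|_1\le h$ and $\|\delta\|^2\ge\zeta r_\delta$. The right side of (E.1) is at most $\zeta L/2$, so Lemma 7 gives the lower bound $c\,r_\delta$.

*Step 5: the term $K/n$.* Let $w^0$ be the center of the ball contained in $\mathcal W$. Take $w_k=w_k^0+2^{-16}n^{-1/2}J_k$, with the $J_k$ independent and uniform on $\{1,\dots,2^{16}\}$. Reveal the other labels and compare with the law at $w_k=w_k^0$. This shows $I(J_k;\mathrm{data})\le1/2<\log2$.

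Decode $J_k$ by rounding $\tilde\beta_k$ to the nearest possible value of $\beta_k=w_k$. Lemma 7, with $d=2^{16}$ and $\pi_k=2^{-34}/n$, gives the lower bound $cK/n$.

Finally, Steps 1, 2, 4 and 5 use only parameters with $\Sigma_k=I_p$, $B^\top\delta=0$ and $\sum_k\|\gamma_k\|^2\le\Lambda$. The $\gamma_k$ vanish on the first $K$ coordinates, so $I_K\preceq B^\top B\preceq(1+\Lambda)I_K$. This proves the last assertion of the theorem. ∎
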